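# Optimal Ranks of Preconditioners for Fermionic Matrix Product States with Uniform Grid Orbitals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the smallest matrix product operator rank of a mesh-independent preconditioner for the second-quantized Laplacian, for a fixed number $N\ge2$ of spinless fermions in $K$ orbitals on a uniform $d$-dimensional grid. For $d\ge2$ and a sufficiently large bound on the condition number, polynomial in $N$, this order is $K^{2-2/d}$. No ordering of the orbitals does better, and Morton and Hilbert orderings attain it. For lexicographic ordering and $N\ge3$, the optimal order is $K^{3-3/d}$. For $d\ge2$, any fixed polynomial rank bound forces a condition number at least linear in $N$ on fine grids. For $d=1$, rank $16(1+\log_2K)$ gives condition number at most $8$ for all $N$, and logarithmic growth is necessary.

## 1. Introduction

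This paper studies the ranks needed to precondition fermionic Schrödinger operators in second quantization when the orbitals are localized in space.

Bachmayr, Krämer and Pfeffer [3] analyze an eigensolver for matrix product states (MPS) that combines preconditioned inverse iteration with rank truncation. Their main theorem requires an operator $S$ such that $SH_\gamma S$ is well conditioned uniformly in the number $K$ of orbitals, where $H_\gamma$ is the shifted Hamiltonian. Each step applies $SH_\gamma S$ and $S^2$, so the matrix product operator (MPO) ranks of the preconditioner enter the costs directly. They construct a diagonal $S$ whose rank is logarithmic in the spread of the orbital energies, assuming that the rescaled orbitals form a Riesz basis in $H^1$.

Orbitals on a uniform grid violate this assumption. We ask how far the low-rank preconditioning of [3] extends to them when arbitrary operators are allowed. In one dimension, it extends with logarithmic rank. In three dimensions, for fixed $N\ge3$ and a sufficiently large fixed condition number, the optimal rank is of order $K^{4/3}$ for the best ordering of the grid and of order $K^2$ for the lexicographic one.

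### 1.1. Preconditioners for grid orbitals in second quantization

Let $n\ge2$ be a power of two, $G=\{0,\dots,n-1\}^d$, and $K=n^d\ge N$. For a finitely supported function $v$ on a lattice $\mathbb Z^m$, let $\mathcal E(v)$ be the sum of $(v(x)-v(y))^2$ over all nearest-neighbor edges $\{x,y\}$. The Dirichlet Laplacian $\ell\in\mathbb R^{G\times G}$ is defined by $\langle\ell v,v\rangle=\mathcal E(v)$, with $v$ extended by zero.

An ordering of $G$ identifies the Fock space $\mathcal F^K=\bigwedge\mathbb R^G$ with $(\mathbb R^2)^{\otimes K}$. On the $N$-particle space $\mathcal F^K_N=\bigwedge^N\mathbb R^G$, we consider
$$L=\sum_{x,y\in G}\ell_{xy}\,a_x^*a_y ,$$
where $a_x^*$ and $a_x$ are the creation and annihilation operators. An operator $B$ on $\mathcal F^K$ is a *$\kappa$-preconditioner* if its compression to $\mathcal F_N^K$ is symmetric and satisfies
$$L^{-1}\le B\le\kappa L^{-1}.$$
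We write $r_{\rm opt}(\kappa)$ for the least MPO rank of such an operator. It also depends on $d$, $K$, $N$ and the ordering.

This model covers Galerkin discretizations. Let $\varphi$ be a compactly supported orthonormal $C^2$ scaling function [9], and take the orbitals $\phi_x=n^{d/2}\varphi^{\otimes d}(n\,\cdot-x)$, $x\in G$. The stiffness matrix of the integer translates of $\varphi$ has the symbol $\sum_k(\xi+2\pi k)^2|\hat\varphi(\xi+2\pi k)|^2$. On $[-\pi,\pi]$, this is at least $\xi^2$ by orthonormality. It is at most $C\xi^2$, being a nonnegative trigonometric polynomial that vanishes at zero.

Since also $\ell\ge n^{-2}I$, the Galerkin matrix of $-\Delta+I$ is spectrally equivalent to $n^2\ell$. For molecular Hamiltonians, [3, Sec. 4.1] then shows that $H_\gamma$ is spectrally equivalent to $n^2L$, with constants independent of $K$. Thus $SH_\gamma S$ is uniformly well conditioned exactly when a multiple of $S^2$ is a $\kappa$-preconditioner with $\kappa$ independent of $K$.

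### 1.2. Novelty and relation to previous work

The closest earlier result is the diagonal preconditioner of [3, Cor. 4.2]. For grid orbitals, no operator that is diagonal in the occupation numbers improves the condition number at all. Changing the signs of the orbitals in a checkerboard pattern leaves such an operator invariant and turns $L$ into $4dN-L$. Testing with the extreme eigenvectors therefore gives $\kappa\ge\operatorname{cond}(L)$.

The slow convergence of MPS methods on fine grids has been addressed by successive grid refinement [10], recently also with finite elements and wavelets [17, 11]. Approximate inverses in tensor train format are computed numerically in [18]. Bachmayr and Kazeev [2] obtain multilevel preconditioners of bounded rank in the quantized tensor train format, where the tensor modes are binary digits of a position rather than occupation numbers. Benefits of Hilbert curve orderings for MPS have been observed numerically in [8]. We are not aware of earlier rank lower bounds for preconditioners in the present setting. Nor do we know constructions for $d\ge2$ whose rank exponent stays bounded as $N$ grows.

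Our upper bounds for $d\ge2$ start from the multilevel preconditioner of Bramble, Pasciak and Xu [7]. The new step is to delete, on every coarse level, those Slater determinants in which too many particles lie near an interface. The matching lower bounds use a logarithmic divergence of the kind known from cross points in substructuring [6].

For the dependence on $N$, we adapt the polynomial method [15], whose use for rank and communication bounds is familiar from [16]; see also [1]. The one-dimensional construction combines the quadrature idea of [3] with the low rank of Gaussian fermionic operators, as in [12].

### 1.3. Outline

Section 2 collects basic facts on ranks, and Section 3 states the main results. Section 4 constructs the preconditioners for $d\ge2$, and Section 5 proves the corresponding lower bounds. Section 6 treats $d=1$. Two auxiliary lemmas are proved in the appendix.

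## 2. Preliminaries

Constants in $\lesssim$, $\gtrsim$, $\sim$ depend only on $d$ and on the fixed function $\varphi$. Further dependencies are shown as subscripts. Lattice distances $|x-y|$ are taken in the maximum norm. On $\mathcal F_N^K$, we set $\|\psi\|_*^2=\langle L^{-1}\psi,\psi\rangle$.

### 2.1. Cuts and operator ranks

A *cut* is an initial segment $A$ of the ordering, with complement $A^c=G\setminus A$. We have $\mathcal F^K=\bigwedge\mathbb R^A\otimes\bigwedge\mathbb R^{A^c}$, with $\xi\otimes\eta=\xi\wedge\eta$. Let $\operatorname{rank}_AB$ be the least number of terms in a representation $B=\sum_iX_i\otimes Y_i$. This rank is subadditive and submultiplicative. The MPO rank of $B$ is its maximum over all cuts; see [4] for background.

Let $\chi$ be a wedge product of $k$ vectors. Splitting each vector into its parts on $A$ and $A^c$ shows that the map
$$W_\chi(\xi\otimes\eta)=\xi\wedge\chi\wedge\eta\qquad\text{satisfies}\qquad\operatorname{rank}_AW_\chi\le2^k.\tag{2.1}$$

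**Lemma 2.1.** *For such $\chi$ and any families $\xi_s,\xi_s'\in\bigwedge\mathbb R^A$ and $\eta_t,\eta_t'\in\bigwedge\mathbb R^{A^c}$, the matrix*
$$\big(\langle\xi_s\wedge\chi\wedge\eta_t,\;B(\xi_s'\wedge\chi\wedge\eta_t')\rangle\big)_{s,t}$$
*has rank at most $4^k\operatorname{rank}_AB$.*

*Proof.* The operator $W_\chi^\top BW_\chi$ is a sum of at most $4^k\operatorname{rank}_AB$ products $X\otimes Y$. Each contributes the matrix $\langle\xi_s,X\xi_s'\rangle\langle\eta_t,Y\eta_t'\rangle$, of rank at most one. ∎

### 2.2. Orderings of the grid

An ordering is *dyadic* if every dyadic subcube of $G$ is numbered consecutively. Morton and Hilbert orderings are examples. An ordering is *layered* if the first coordinate is nondecreasing along it. Lexicographic and snake orderings are examples.

## 3. Overview of the Main Results

### 3.1. Two and more space dimensions

**Theorem 3.1.** *Let $d\ge2$ and $N\ge2$. There is $\kappa_N\lesssim N^{21}$ such that the following holds for every $\kappa\ge\kappa_N$.*

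**(i)** *Every ordering satisfies $r_{\rm opt}(\kappa)\gtrsim_{N,\kappa}K^{2-2/d}$, and every dyadic ordering satisfies*
$$r_{\rm opt}(\kappa)\sim_{N,\kappa}K^{2-2/d}.$$

**(ii)** *Every layered ordering satisfies*
$$r_{\rm opt}(\kappa)\sim_{N,\kappa}K^{\min\{N,3\}(1-1/d)}.$$

*For dyadic and layered orderings, the respective upper rank bound also holds for a particle number conserving, symmetric positive definite $S$ with $\operatorname{cond}(SLS)\le4\kappa_N$.*

The last statement supplies the preconditioning hypothesis of [3, Thm. 3.1] for grid orbitals. The lower bounds hold for all $\kappa$, in the following form.

**Theorem 3.2.** *Let $d\ge2$, $N\ge2$ and $\kappa\ge1$. There are $c,C>0$, depending only on $d$ and $N$, such that:*

**(i)** *for every ordering, $r_{\rm opt}(\kappa)\ge c\,(n/\kappa)^{d-1}$;*

**(ii)** *for every ordering, $r_{\rm opt}(\kappa)\ge e^{-C\kappa^2}n^{2(d-1)}$;*

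**(iii)** *for layered orderings and $N\ge3$, $r_{\rm opt}(\kappa)\ge e^{-C\kappa}n^{3(d-1)}$.*

By (i), polylogarithmic ranks leave a condition number of at least $K^{1/d-o(1)}$. The next result shows that $\kappa_N$ has to grow with $N$.

**Theorem 3.3.** *For each $d\ge2$, there is $c>0$ with the following property. If $p\ge1$ is an integer and $1\le\kappa<cN/p^4$, then $r_{\rm opt}(\kappa)>K^p$ for every ordering and all $K\ge K_0(d,N,p)$.*

The exponents in Theorem 3.1 have a geometric explanation. Each particle that the preconditioner moves across a cut costs a factor $n^{d-1}$ in rank. Coarse corrections can be omitted near sets of codimension three in configuration space, but not near sets of codimension two. Placing $m$ particles on a fixed interface is a condition of codimension $m$, so two particles must be able to cross together. In a layered ordering, every layer is an interface. Placing $m$ particles in a common layer has codimension $m-1$, so three must be able to cross together.

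### 3.2. One space dimension

**Theorem 3.4.** *Let $d=1$.*

**(i)** *For the natural ordering and all $1\le N\le K$, we have $r_{\rm opt}(8)\le16(1+\log_2K)$. There is also a particle number conserving, symmetric positive definite $S$ of MPO rank at most $4(1+\log_2K)$ with $\operatorname{cond}(SLS)\le9e^2$.*

**(ii)** *For every ordering, $N\ge2$ and $\kappa\ge1$, we have $r_{\rm opt}(\kappa)\gtrsim_N\log K/\log(2\kappa)$.*

## 4. Multilevel Preconditioning in Second Quantization

Throughout this section, $d\ge2$.

### 4.1. The full multilevel sum

Let $\operatorname{supp}\varphi=[0,\omega]$, with an integer $\omega\ge2$. For $h=1,2,4,\dots$ and $\nu\in\mathbb Z^d$, let $g_{h,\nu}\in\ell^2(\mathbb Z^d)$ be the coefficient vector of $h^{-d/2}\varphi^{\otimes d}(\cdot/h-\nu)$ in the integer translates of $\varphi^{\otimes d}$. For each $h$, these vectors are orthonormal. The refinement equation and the boundedness of $\varphi$ give
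$$\operatorname{supp}g_{h,\nu}\subset\square_{h,\nu}:=h\nu+\{0,\dots,\omega(h-1)\}^d,\qquad\|g_{h,\nu}\|_\infty\lesssim h^{-d/2}.\tag{4.1}$$

Let $\Lambda_h=\{\nu:\square_{h,\nu}\subset G\}$, and let $\Pi_h$ be the orthogonal projection in $\mathbb R^G$ onto $\operatorname{span}\{g_{h,\nu}:\nu\in\Lambda_h\}$. Each $g_{2h,\nu}$ is a combination of vectors $g_{h,\mu}$ with $\square_{h,\mu}\subset\square_{2h,\nu}$. Hence
$$I=\Pi_1\ge\Pi_2\ge\dots\ge\Pi_n=0.$$

Let $b\ge8$ be a power of two, to be fixed below. For $J\subset\Lambda_{b^i}$, write $g_J$ for the wedge product of the $g_{b^i,\nu}$ with $\nu\in J$. For $i\ge0$, set
$$P_i=\sum_{J\subset\Lambda_{b^i},\ |J|=N}g_Jg_J^\top.$$
This is the restriction of $\Pi_{b^i}^{\otimes N}$ to antisymmetric tensors.

By Lemma A.1, $\ell\sim\sum_hh^{-2}(\Pi_h-\Pi_{2h})$. Choose an orthonormal basis adapted to the projections $\Pi_h-\Pi_{2h}$, and consider a Slater determinant of basis vectors whose smallest scale is $h$. On it, the second quantization of the above sum has an eigenvalue in $[h^{-2},Nh^{-2}]$, while $\sum_ib^{2i}P_i$ has an eigenvalue in $[h^2/b^2,2h^2]$. Therefore
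$$b^{-2}L^{-1}\lesssim\sum_{i\ge0}b^{2i}P_i\lesssim NL^{-1}.\tag{4.2}$$

### 4.2. Removing determinants

For $i\ge1$, let $m_i=\lceil i/(2N)\rceil$. We declare certain tuples of indices in $\Lambda_{b^i}$ to be *forbidden*.

- **Dyadic orderings.** Call the dyadic cubes of side $b^{i+m_i}$ *cells*. An index $\nu$ is *exposed* if $\square_{b^i,\nu}$ meets more than one cell. A triple is forbidden if all three indices are exposed.
- **Layered orderings.** A quadruple is forbidden if the first coordinates of its indices differ pairwise by at most $\omega$.

A set $J$ is *admissible* if it contains no forbidden tuple of distinct indices. Write $P_i=Q_i+R_i$, where $Q_i$ collects the terms with admissible $J$. On the finest level, set $Q_0=I$ and $R_0=0$. Our preconditioners are the finite sums
$$B=\sum_{i\ge0}b^{2i}Q_i,\qquad S=\sum_{i\ge0}b^iQ_i.\tag{4.3}$$
Both are symmetric positive definite and conserve the particle number.

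**Lemma 4.1.** *There is $\theta$, independent of $b$, with $1\le\theta\lesssim N^2$ and*
$$\|R_iP_k\|\le\theta\,b^{-3(k-i)/2}\qquad\text{for }1\le i<k\le i+m_i.$$

*Proof.* Put $t=b^{k-i}$, and let $m\in\{3,4\}$ be the length of the forbidden tuples. Any cube of side $\omega t$ in $\mathbb Z^{md}$ contains $O(t^{md-3})$ forbidden tuples. In the dyadic case, this holds because each of the three indices has a coordinate within $\omega$ of a multiple of $b^{m_i}\ge t$. In the layered case, one first coordinate determines three others up to $\omega$.

Let $T$ be the projection in $(\mathbb R^G)^{\otimes m}$ onto the span of the products $g_{b^i,\mu_1}\otimes\dots\otimes g_{b^i,\mu_m}$ with forbidden $(\mu_1,\dots,\mu_m)$. Consider the matrix of inner products of these products with the product basis of the range of $\Pi_{b^k}^{\otimes m}$.

By scaling, $\langle g_{b^i,\mu},g_{b^k,\nu}\rangle=g_{t,\nu}(\mu)$. Thus, by (4.1), the entries of this matrix are $O(t^{-md/2})$. There are $O(1)$ nonzero entries per row and $O(t^{md-3})$ per column. Schur's test gives $\|T\Pi_{b^k}^{\otimes m}\|^2\lesssim t^{-3}$.

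Finally, the quadratic form of $R_i$ is bounded by the sum of those of the $\binom Nm$ copies of $T$ acting on $m$ of the $N$ particles. Hence $\|R_iP_k\|^2\lesssim N^4t^{-3}$. ∎

We now fix $b$ as the least power of two with $b\ge72^2\theta^2N$. In particular, $b\lesssim N^5$.

### 4.3. Spectral bounds

**Proposition 4.2.** *On $\mathcal F_N^K$, we have*
$$b^{-4}L^{-1}\lesssim B\lesssim NL^{-1},\qquad\tfrac12B\le S^2\le2B.$$

*Proof.* Fix $\psi\in\mathcal F_N^K$, and define the sequences $q_i=b^i\|Q_i\psi\|$ and $\rho_i=b^i\|P_i\psi\|$. Then $\langle B\psi,\psi\rangle=\|q\|^2$ and $\rho_0=q_0$. For $i\ge1$, the identity $P_i=P_iQ_{i-1}+P_iR_{i-1}P_{i-1}$ and Lemma 4.1 give
$$\rho_i\le bq_{i-1}+\theta b^{-1/2}\rho_{i-1}\le bq_{i-1}+\tfrac12\rho_{i-1}.$$
Consequently,
$$\|q\|\le\|\rho\|\le2(b+1)\|q\|\le3b\|q\|.\tag{4.4}$$
Together with (4.2), this proves the first assertion.

For the second, put $y_j=\sum_{k\ge j}b^kQ_k\psi$ and $Y=\max_j\|y_j\|$, so that $y_0=S\psi$. Since $y_{i+1}$ lies in the range of $P_i$, we have $Q_iy_{i+1}=y_{i+1}-R_iy_{i+1}$. Expanding the square gives
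$$\|y_j\|^2=\sum_{i\ge j}q_i^2+2\sum_{j\le i<k}b^{i-k}q_k^2-2\sum_{i\ge j}b^i\langle R_i\psi,R_iy_{i+1}\rangle.\tag{4.5}$$
The middle term lies in $[0,\frac27\|q\|^2]$.

For $i\ge1$, write $y_{i+1}=\sum_{i<k<i+m_i}b^kQ_k\psi+y_{i+m_i}$. Lemma 4.1 yields
$$\|R_iy_{i+1}\|\le\theta\sum_{k>i}b^{-3(k-i)/2}q_k+\theta\,b^{-3m_i/2}\,Y.$$
We have $\sum_{i\ge1}b^{-3m_i}\le4Nb^{-3}$. With Young's convolution inequality, the right-hand side therefore has $\ell^2$-norm at most $2\theta b^{-3/2}(\|q\|+\sqrt N\,Y)$ as a sequence in $i$. By (4.4), the last term of (4.5) has modulus at most
$$12\,\theta\sqrt{N/b}\;\|q\|(\|q\|+Y)\le\tfrac16\|q\|(\|q\|+Y).$$

Maximizing (4.5) over $j$ gives $Y^2\le\frac97\|q\|^2+\frac16\|q\|(\|q\|+Y)$, and hence $Y\le2\|q\|$. The last term of (4.5) thus has modulus at most $\frac12\|q\|^2$. Taking $j=0$ completes the proof. ∎

### 4.4. Rank bounds

**Proposition 4.3.** *The MPO ranks of $B$ and $S$ are $\lesssim_Nn^{2(d-1)}$ for dyadic orderings and $\lesssim_Nn^{\min\{N,3\}(d-1)}$ for layered orderings.*

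*Proof.* The identity $Q_0$ has rank one. Fix a cut $A$ and a level $i\ge1$ with $h=b^i\le n$. We partition $\Lambda_h=\mathcal L\cup\mathcal X\cup\mathcal R$ so that $\square_{h,\nu}\subset A$ for $\nu\in\mathcal L$ and $\square_{h,\nu}\subset A^c$ for $\nu\in\mathcal R$.

Call a family of sets $J$ a *class* if $J\cap\mathcal X$ is fixed and $(J\cap\mathcal L,J\cap\mathcal R)$ ranges over a Cartesian product. The sum of $g_Jg_J^\top$ over a class has the form $W_\chi(X\otimes Y)W_\chi^\top$ with $\chi=g_{J\cap\mathcal X}$. By (2.1), its rank at the cut is at most $4^N$. It remains to partition the admissible sets into few classes.

*Dyadic orderings.* Let $\mathcal X$ consist of the indices whose boxes meet both $A$ and $A^c$. For each side length $u$, at most one dyadic cube meets both sets. A box indexed by $\mathcal X$ crosses a midplane of the smallest dyadic cube containing it, and that cube meets both sets. Summing over powers of two,
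$$|\mathcal X|\lesssim\sum_{h\le u\le n}(u/h)^{d-1}\lesssim(n/h)^{d-1}.$$

The boxes of the unexposed indices in $\mathcal X$ all lie in one cell, so there are at most $b^{dm_i}$ of them. An admissible set has at most two exposed indices. The number of possible intersections $J\cap\mathcal X$ is therefore at most
$$(1+|\mathcal X|)^2(1+b^{dm_i})^N\lesssim_N(n/b^i)^{2(d-1)}b^{di/2}\le n^{2(d-1)}b^{-i}.$$
Fixing also $|J\cap\mathcal L|$ and the number of exposed indices in $J\cap\mathcal L$ gives a class. This adds a factor of at most $3(N+1)$.

*Layered orderings.* There is an integer $z$ such that $A$ contains all sites with $x_1<z$ and none with $x_1>z$. Let $\mathcal X$ be given by $z/h-\omega\le\nu_1\le z/h$, and let $\mathcal L$ and $\mathcal R$ consist of the indices below and above this slab.

An admissible set has at most $\min\{N,3\}$ indices in $\mathcal X$, and $|\mathcal X|\lesssim(n/h)^{d-1}$. No forbidden quadruple meets both $\mathcal L$ and $\mathcal R$. Hence fixing $J\cap\mathcal X$ and $|J\cap\mathcal L|$ gives a class, and the number of classes is $\lesssim_N(n/b^i)^{\min\{N,3\}(d-1)}$.

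In both cases, summation over $i$ gives the assertion. ∎

## 5. Lower Bounds on Ranks

In this section, $d,N\ge2$, and $B$ is an arbitrary $\kappa$-preconditioner of MPO rank $r$. The side lengths $s$ and $u\ge2$ are powers of two.

### 5.1. Test vectors

For $f:G^N\to\mathbb R$, let $\hat f=\sum_xf(x)\,e_{x_1}\wedge\dots\wedge e_{x_N}$. Call $U\subset G^N$ *separated* if its images under the $N!$ permutations of the particles have mutual distances at least two. The following lemma also holds for $d=1$.

**Lemma 5.1.** *If $f$ is supported in a separated set $U$, then*
$$\sup_{\operatorname{supp}v\subset U}\frac{\langle f,v\rangle^2}{\mathcal E(v)}\le\|\hat f\|_*^2\le N!\sup_{\operatorname{supp}v\subset G^N}\frac{\langle f,v\rangle^2}{\mathcal E(v)}.$$

*Proof.* Elements $\psi\in\mathcal F_N^K$ correspond to antisymmetric functions $v(x)=\langle\psi,e_{x_1}\wedge\dots\wedge e_{x_N}\rangle$. Here $\langle\hat f,\psi\rangle=\langle f,v\rangle$ and $N!\langle L\psi,\psi\rangle=\mathcal E(v)$, which gives the upper bound. If $v$ is supported in $U$, replacing it by the signed sum of its permutations preserves $\langle f,v\rangle$ and multiplies $\mathcal E(v)$ by $N!$. This gives the lower bound. ∎

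Since $Nd\ge3$, the Green's function of $\mathbb Z^{Nd}$ is comparable to $(1+|x-y|)^{2-Nd}$ [13, Thm. 4.3.1]. By the maximum principle, imposing Dirichlet conditions outside a set lowers it by at most its largest value outside that set. We can thus fix $\tau=\tau(N,d)\ge1$ with the following property: for any cube of side $u$ in $\mathbb Z^{Nd}$, the Dirichlet Green's function of its $\tau u$-neighborhood is $\gtrsim_N(1+|x-y|)^{2-Nd}$ for $x,y$ in the cube.

Call a family of cubes of side $u$ in $G$ *well spaced* if their distances from one another and from $\mathbb Z^d\setminus G$ exceed $3\tau u$. For $f\ge0$, define
$$\Phi(f)=\sum_{s=1,2,4,\dots,u}s^{2-Nd}\sum_{|x-y|<s}f(x)f(y).$$
A *transport* is a nonempty family of lattice paths of length at most three that uses no edge more than $2d$ times.

**Proposition 5.2.** *For each $a$ in a finite index set, let a transport be given inside a product of $N$ distinct cubes from one well-spaced family. Assume that different indices use different sets of cubes. Let $f_a(x)$ and $f_a'(x)$ count the paths starting and ending at $x$. There is $C_0=C_0(N,d)$ such that, if*
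$$\Phi(f_a)>C_0\,\kappa\,\|f_a\|_1\quad\text{for all }a,$$
*then the matrix $\big(\langle\hat f_a,B\hat f'_{a'}\rangle\big)_{a,a'}$ is nonsingular.*

*Proof.* Suppose that $w\ne0$ lies in its kernel. Put $f=\sum_aw_af_a$ and $f'=\sum_aw_af_a'$. Then $\langle\hat f,B\hat f'\rangle=0$, so
$$\|\hat f\|_*^2\le\langle B\hat f,\hat f\rangle\le\langle B(\hat f-\hat f'),\hat f-\hat f'\rangle\le\kappa\|\hat f-\hat f'\|_*^2.\tag{5.1}$$

The $\tau u$-neighborhoods of the products are the connected components of a separated set $U$. The left supremum in Lemma 5.1 is the quadratic form of the Dirichlet Green's function of $U$, which decouples over these components. Since $f_a\ge0$ and $\sum_{s>|x-y|}s^{2-Nd}\lesssim(1+|x-y|)^{2-Nd}$, we obtain
$$\|\hat f\|_*^2\gtrsim_N\sum_aw_a^2\,\Phi(f_a).$$

On the other hand, summing differences of $v$ along the paths and applying the Cauchy–Schwarz inequality gives
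$$\langle f-f',v\rangle^2\le6d\,\mathcal E(v)\sum_aw_a^2\|f_a\|_1.$$
By Lemma 5.1, $\|\hat f-\hat f'\|_*^2\lesssim_N\sum_aw_a^2\|f_a\|_1$. For sufficiently large $C_0$, these estimates contradict (5.1). ∎

### 5.2. Moving one, two and three particles

Given a cut $A$, a *cut edge* joins $A$ to $A^c$. A cube is *$\delta$-mixed* if each of $A$ and $A^c$ contains at least a fraction $\delta$ of its points.

*Proof of Theorem 3.2.* We move $m=1,2,3$ particles for (i), (ii), (iii), respectively. Assume for now that $u\le c_1n$, with $c_1=c_1(N,d)$ sufficiently small. We first choose a well-spaced family of $\gtrsim_N(n/u)^{d-1}$ cubes of side $u$, with at least $2N$ members.

- For (i) and (ii), take a cut containing exactly half of the central cube of side $n/2$. By Lemma A.2(ii), all cubes of the family can be chosen $2^{-d-2}$-mixed.
- For (iii), take cubes that all have the same range of first coordinates, starting at an even integer.

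Reserve $N-m$ cubes for the remaining particles, and let $\chi$ be the wedge product of their indicator vectors. Denote the other cubes by $D_1,\dots,D_M$. The indices are the tuples $a=(a_1<\dots<a_m)$, of which there are $\binom Mm\gtrsim_N(n/u)^{m(d-1)}$. In each transport below, the remaining particles take all positions in their cubes and do not move.

**(i)** Let $e_j$ be the number of cut edges in $D_j$. By Lemma A.2(i), $e_j\gtrsim u^{d-1}$. Move the first particle from $A$ to $A^c$ along each cut edge of $D_{a_1}$. Then $\|f_a\|_1=e_{a_1}u^{(N-1)d}$, and the term $s=u$ alone gives
$$\Phi(f_a)\ge u^{2-Nd}\|f_a\|_1^2\gtrsim u\,\|f_a\|_1.$$

**(ii)** For each pair of cut edges in $D_{a_1}$ and $D_{a_2}$, move first one particle and then the other from $A$ to $A^c$. Then $\|f_a\|_1=e_{a_1}e_{a_2}u^{(N-2)d}$.

Let $\mu_j(x)$ count the cut edges in $D_j$ whose endpoint in $A$ is $x$. Then $f_a$ is the tensor product of $\mu_{a_1}$, $\mu_{a_2}$ and $N-2$ indicator functions. With
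$$E_s(\mu)=s^{-d}\sum_{|x-y|<s}\mu(x)\mu(y),$$
each indicator function has $E_s\ge u^d$, and therefore
$$\Phi(f_a)\ge u^{(N-2)d}\sum_ss^2E_s(\mu_{a_1})E_s(\mu_{a_2}).$$

For $2\le s\le u$, Lemma A.2 provides $\gtrsim(u/s)^{d-1}$ disjoint cubes of side $s$ in $D_j$, each containing $\gtrsim s^{d-1}$ cut edges. Thus $E_s(\mu_j)\gtrsim u^{d-1}/s$. In addition, $E_u(\mu_j)=e_j^2u^{-d}$. The sum over $s$ is hence bounded below, up to constants, by each of
$$u^{2d-2}\log u\qquad\text{and}\qquad u^{2-2d}e_{a_1}^2e_{a_2}^2.$$
Taking their geometric mean yields
$$\Phi(f_a)\gtrsim\sqrt{\log u}\;\|f_a\|_1.$$

In both (i) and (ii), we have $\hat f_a=\xi_a\wedge\chi$ and $\hat f_a'=\chi\wedge\eta_a$, with $\xi_a\in\bigwedge\mathbb R^A$ and $\eta_a\in\bigwedge\mathbb R^{A^c}$. By Lemma 2.1, the matrix in Proposition 5.2 has rank at most $4^Nr$.

**(iii)** Start from all configurations in which the particles in $D_{a_1},D_{a_2},D_{a_3}$ have the same even first coordinate. Increase these three coordinates by one, in turn. No edge is used twice.

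Each starting point has at least $\frac12s^{Nd-2}$ starting points at distance less than $s$. Indeed, there are at least $s/2$ choices for the common coordinate and $s$ choices for each of the other $Nd-3$ coordinates. Hence
$$\Phi(f_a)\gtrsim\log u\;\|f_a\|_1.$$
Split $f_a$ and $f'_{a'}$ according to the common coordinate. Any even layer and any odd layer are separated by a cut. Applying Lemma 2.1 to each pair of layers bounds the rank of the matrix by $u^24^Nr$.

The hypothesis of Proposition 5.2 now holds for some $u$ with $u\lesssim_N\kappa$ in (i), $\log u\lesssim_N\kappa^2$ in (ii), and $\log u\lesssim_N\kappa$ in (iii). Comparing the rank of the matrix with its size $\binom Mm$ gives the three assertions. If this $u$ exceeds $c_1n$, the assertions follow from $r\ge1$ after adjusting $c$ and $C$. ∎

*Proof of Theorem 3.1.* By Proposition 4.2, a multiple of the operator $B$ in (4.3) is a $\kappa_N$-preconditioner with $\kappa_N\lesssim Nb^4\lesssim N^{21}$, and $\operatorname{cond}(SLS)\le4\kappa_N$. Proposition 4.3 gives the upper rank bounds, and Theorem 3.2 gives the lower ones. ∎

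### 5.3. Dependence on the particle number

*Proof of Theorem 3.3.* Suppose that $r\le K^p$, and put $m=2p+4\le6p$. We show that $\kappa\gtrsim N/m^4$ for large $n$. We may assume that $N\ge4m^2$ and $\kappa\le N$.

*Step 1: test vectors.* Let $u$ be the least power of two with $u\ge N$. Take a cut that halves the central cube of side $n/2$. For large $n$, Lemma A.2 provides $N$ groups of $M\gtrsim_Nn^{d-1}$ cubes of side $u$. All are $2^{-d-2}$-mixed and lie at distance more than $3u$ from one another and from $\mathbb Z^d\setminus G$.

For each such cube $D$, let $v$ be the unit vector proportional to $\max\{0,1-\operatorname{dist}(\cdot,D)/u\}$, and set $v^\pm=v1_A\pm v1_{A^c}$. Then $\mathcal E(v)\lesssim u^{-2}$, and on $D$, $v$ is a constant of order $u^{-d/2}$.

Let $a\in\{1,\dots,M\}^N$ select one cube from each group, with associated vectors $v_{i,a_i}$. For $\sigma\in\{\pm1\}^N$, define
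$$\psi_a^\sigma=v_{1,a_1}^{\sigma_1}\wedge\dots\wedge v_{N,a_N}^{\sigma_N},\qquad F(\sigma)=M^{-N}\sum_a\langle B\psi_a^\sigma,\psi_a^\sigma\rangle.$$
Unit vectors satisfy $\|\psi\|_*^2\ge1/\langle L\psi,\psi\rangle$, so
$$F(1,\dots,1)\gtrsim u^2/N.\tag{5.2}$$

*Step 2: the effect of sign changes.* The functions $k_\pm(t)=\langle e^{-t\ell}v^\pm,v^\pm\rangle$ are nonincreasing and at most one. The entries of the heat kernel $e^{-t\ell}$ are $O(t^{-d/2})$, and $\|v\|_1^2\lesssim u^d$. Since $d\ge2$, it follows that $k_\pm(t)\lesssim u^2/t$.

From $1-e^{-z}\ge z/(1+z)$, we obtain
$$1-k_-(s^2)\ge\min_{w\in\mathbb R^G}\big(\|v^--w\|^2+s^2\mathcal E(w)\big).$$
For $2\le s\le u$, Lemma A.2(ii) gives $\gtrsim(u/s)^{d-1}$ disjoint $2^{-2d-3}$-mixed cubes of side $s$ in $D$. On each, the squared distance of $v^-$ from the constants is $\gtrsim(s/u)^d$. By the Poincaré inequality, each of these cubes contributes $\gtrsim(s/u)^d$ to the expression being minimized. Hence, with $c'=c'(d)>0$,
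$$k_-(t)\le e^{-c'\sqrt t/u}\qquad\text{for }4\le t\le u^2.$$

The number $\langle e^{-tL}\psi_a^\sigma,\psi_a^\sigma\rangle$ is a Gram determinant. By Hadamard's inequality, it is at most the product of the corresponding $N$ values $k_\pm(t)$. If $\sigma$ has $j\ge2$ negative entries, integration over $t$ gives
$$0\le F(\sigma)\lesssim\kappa\Big(4+\int_4^{u^2}e^{-c'j\sqrt t/u}\,dt+e^{-c'(j-2)}\int_{u^2}^\infty\frac{u^4}{t^2}\,dt\Big)\lesssim\frac{\kappa u^2}{j^2}.\tag{5.3}$$

*Step 3: approximation by a polynomial of low degree.* Expand
$$\psi_a^\sigma=\sum_{V\subset\{1,\dots,N\}}\Big(\prod_{i\in V}\sigma_i\Big)\psi_{a,V},$$
where $V$ lists the particles placed in $A^c$. A pair $(V,V')$ contributes to $F$ a multilinear monomial of degree $k=|V\triangle V'|$. Its coefficient is the average over $a$ of $\langle\psi_{a,V},B\psi_{a,V'}\rangle$.

Fix the $a_i$ with $i\notin V\triangle V'$. Denote the remaining labels by $\alpha$ on $V'\setminus V$ and by $\beta$ on $V\setminus V'$. Up to signs independent of the labels,
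$$\psi_{a,V}=\xi_\alpha\otimes\eta_\beta,\qquad\psi_{a,V'}=\xi'_\beta\otimes\eta'_\alpha.$$
By Lemma 2.1, the matrix
$$Z_{(\alpha,\beta),(\alpha',\beta')}=\langle\xi_\alpha\otimes\eta_{\beta'},\;B(\xi'_\beta\otimes\eta'_{\alpha'})\rangle$$
has rank at most $r$.

The entries of $Z$ are the matrix elements of $B$ between two orthogonal families, each consisting of $M^k$ vectors of norm at most one in $\mathcal F_N^K$. There $\|B\|\le\kappa n^2$, so $\|Z\|_F\le\kappa n^2M^{k/2}$. The average over $(\alpha,\beta)$ therefore has modulus
$$M^{-k}|\operatorname{tr}Z|\le M^{-k}\sqrt r\,\|Z\|_F\le Nn^{2+dp/2}M^{-k/2}.$$
For $k>m$, this tends to zero as $n\to\infty$, uniformly over all orderings. Thus $F$ differs by $o(1)$ from a polynomial of degree at most $m$.

*Step 4: conclusion.* Average this polynomial over all $\sigma$ with exactly $j$ negative entries. As in [15], the result is a univariate polynomial $P(j)$ of degree at most $m$. For large $n$, (5.2) and (5.3) give
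$$P(0)\gtrsim u^2/N,\qquad|P(j)|\lesssim\kappa u^2/j^2\quad(j=2,\dots,N).$$

Let $j_0=\lceil N/m^2\rceil\ge4$, and let $\Theta$ be the maximum of $|P|$ on the real interval $[j_0,N]$. This interval has length at least $N/2\ge2m^2$. Markov's inequality gives $|P'|\le\Theta$ there, so $\Theta$ is at most twice the maximum over the integer points. By the extremal property of the Chebyshev polynomial $T_m$,
$$\frac{u^2}N\lesssim P(0)\le T_m\Big(1+\frac8{m^2}\Big)\Theta\le\cosh(4)\,\Theta\lesssim\frac{\kappa u^2m^4}{N^2}.$$
Hence $\kappa\gtrsim N/m^4$. ∎

## 6. Preconditioning in One Space Dimension

### 6.1. Sums of resolvents

For a matrix $X$, let $\Gamma(X)$ act on $\mathcal F^K$ by $v_1\wedge\dots\wedge v_k\mapsto Xv_1\wedge\dots\wedge Xv_k$. The summands of the preconditioner in [3] are multiples of $\Gamma(X)$ for diagonal matrix exponentials $X$. We use resolvents instead, because they preserve off-diagonal ranks.

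**Proposition 6.1.** *Let $w\in\mathbb R^{K\times K}$ be symmetric positive definite, and assume that its off-diagonal blocks have rank at most $\varrho$ at every cut. Let $L_w=\sum_{x,y}w_{xy}a_x^*a_y$, $M=\lceil\log_4\operatorname{cond}(w)\rceil$ and $t_k=4^k/(N\|w\|)$. Define*
$$\Gamma_k=\Gamma\big((I+t_kw)^{-1}\big),\qquad S=\sum_{k=0}^Mt_k^{1/2}\,\Gamma_k,\qquad B=e^2\sum_{k=0}^Mt_k\,\Gamma_k^2.$$
*The MPO ranks of $S$ and $B$ are at most $4^\varrho(M+1)$ and $16^\varrho(M+1)$, respectively. On $\mathcal F_N^K$,*
$$e^{-2}I\le SL_wS\le9I,\qquad L_w^{-1}\le B\le e^2L_w^{-1}.$$

*Proof.* Fix a cut. By the block inversion formula, $(I+t_kw)^{-1}$ is a block-diagonal matrix plus at most $2\varrho$ terms $vv'^\top$, with each vector supported on one side of the cut. For block-diagonal $X$, we have $\operatorname{rank}_A\Gamma(X)=1$. For any $X$, multilinearity gives
$$\Gamma(X+vv'^\top)=\Gamma(X)+\Big(\sum_xv_xa_x^*\Big)\Gamma(X)\Big(\sum_xv'_xa_x\Big).$$
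Both operators in parentheses have rank one at the cut. Each update therefore at most doubles the rank, and $\operatorname{rank}_A\Gamma_k\le4^\varrho$.

Next, consider a Slater determinant of eigenvectors of $w$ with eigenvalues $\mu_1,\dots,\mu_N$. Put $z_k=t_k\sum_i\mu_i$. The eigenvalue $\gamma_k=\prod_i(1+t_k\mu_i)^{-1}$ of $\Gamma_k$ satisfies
$$e^{-z_k}\le\gamma_k\le(1+z_k)^{-1}.$$
Since $z_0\le1\le z_M$, some $z_k$ lies in $[\frac14,1]$. For this $k$, we have $z_k^{1/2}\gamma_k\ge e^{-1}$, which proves both lower bounds.

A sum of a nonnegative unimodal function over the integers is at most its integral plus its maximum. Thus
$$\sum_k\frac{z_k^{1/2}}{1+z_k}\le\frac\pi{\ln4}+\frac12<3,\qquad\sum_k\frac{z_k}{(1+z_k)^2}\le\frac1{\ln4}+\frac14<1,$$
which proves both upper bounds. ∎

For $w=\ell$ in the natural ordering, $\varrho=1$ and $\operatorname{cond}(\ell)\le K^2$. This proves Theorem 3.4(i). The proposition also applies to every positive definite banded one-particle matrix, as considered in [3, Thm. 2.2(ii)], without a Riesz basis assumption.

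### 6.2. Necessity of logarithmic ranks

*Proof of Theorem 3.4(ii).* Let $B$ be a $\kappa$-preconditioner of MPO rank $r$. Since $r\ge1$, we may assume that $n$ is large in terms of $N$. Choose intervals $D_1,\dots,D_N$ whose common length $u\sim_Nn$ is a power of two, at distance more than $3u$ from one another and from $\mathbb Z\setminus G$. Take the first cut $A$ that contains half of $D_1$ or half of $D_2$, say of $D_1$. Then $A^c$ contains at least half of $D_2$.

For each power of two $s\in[8,u]$, some interval of length $s$ in $D_1$ contains at least $s/2$ points of $A$. Let $f_s$ equal $s^{-1/2}$ on the first $s/8$ of these points, $-s^{-1/2}$ on the last $s/8$, and zero elsewhere. Define $f'_s$ in the same way from $A^c\cap D_2$, and put
$$f_{st}=f_s\otimes f'_t\otimes u^{-1/2}1_{D_3}\otimes\dots\otimes u^{-1/2}1_{D_N}.$$
The first two factors have mean zero. The Poincaré inequality in either variable, together with Lemma 5.1, gives $\|\hat f_{st}\|_*\lesssim_N\min\{s,t\}$.

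The positive and negative parts of $f_s$ are at least $s/4$ apart. Hence there is a trapezoidal function $v_1$, supported within distance $u$ of $D_1$, with
$$\langle f_s,v_1\rangle=\tfrac18,\qquad\|v_1\|\lesssim1,\qquad\mathcal E(v_1)\lesssim s^{-2}.$$
Such functions also exist for the other factors of $f_{ss}$. Testing with their tensor product in Lemma 5.1 gives $\|\hat f_{ss}\|_*\gtrsim_Ns$.

The matrix $Z_{st}=\langle B\hat f_{st},\hat f_{st}\rangle/(st)$ therefore satisfies
$$Z_{ss}\gtrsim_N1,\qquad0\le Z_{st}\lesssim_N\kappa\min\{s/t,\,t/s\}.$$
Restrict $s,t$ to a geometric progression with a sufficiently large ratio $\lesssim_N\kappa$. The resulting submatrix is strictly diagonally dominant and has size $\gtrsim_N\log K/\log(2\kappa)$. By Lemma 2.1, its rank is at most $4^Nr$. ∎

## 7. Conclusions

For uniform grid orbitals and $N\ge2$, mesh-independent preconditioning with logarithmic MPO rank, as in [3], is possible exactly in dimension one. In higher dimensions, for a fixed condition number $\kappa\ge\kappa_N$, the optimal rank is a power of $K$ whose exponent stops growing with $N$. It saturates at two particles for dyadic orderings and at three for layered ones.

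The construction for $d\ge2$ identifies the exponents, but its constants are too large for direct use, and we report no numerical tests. At the optimal rank order, the best growth of $\kappa_N$ remains open between $N$ and $N^{21}$. The lower bounds concern the preconditioner $B=S^2$. For a factor $S$ they imply only the square roots of the stated bounds, and they do not bound the ranks of individual truncated iterates.

## Appendix A. Auxiliary Estimates

### A.1. Multilevel norm equivalence

**Lemma A.1.** *For $v\in\mathbb R^G$, we have $\mathcal E(v)\sim\sum_{h=1,2,4,\dots}h^{-2}\|(\Pi_h-\Pi_{2h})v\|^2$.*

*Proof.* Let $\bar\Pi_h$ be the $L^2(\mathbb R^d)$-orthogonal projection onto the closed span of all scaling functions of mesh width $h$. The multiresolution characterization of $H^1$ [14, Ch. 2], in the homogeneous form obtained by dilation, states that
$$\|\nabla f\|^2\sim\sum_{h\in2^{\mathbb Z}}h^{-2}\|f-\bar\Pi_hf\|^2.$$
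Apply this to $f=\sum_xv(x)\varphi^{\otimes d}(\cdot-x)$. The terms with $h\le1$ vanish, and $\|\nabla f\|^2\sim\mathcal E(v)$ by Section 1.1. For $h\ge2$,
$$\|v-\Pi_hv\|^2=\|f-\bar\Pi_hf\|^2+\sum_{\nu\notin\Lambda_h}\langle v,g_{h,\nu}\rangle^2.$$

Put $\partial(x)=\operatorname{dist}(x,\mathbb Z^d\setminus G)$. By Bessel's inequality, the last sum is at most $\sum_{\partial(x)\le\omega h}v(x)^2$. After multiplication by $h^{-2}$ and summation over $h$, its contribution is
$$\lesssim\sum_{x\in G}\frac{v(x)^2}{\partial(x)^2}\lesssim\mathcal E(v),$$
by Hardy's inequality along grid lines. Hence
$$\mathcal E(v)\sim\sum_{h\ge2}h^{-2}\|v-\Pi_hv\|^2=\tfrac13\sum_{h\ge1}h^{-2}\|(\Pi_h-\Pi_{2h})v\|^2.\qquad∎$$

### A.2. Mixed cubes

Part (i) below is a weak form of the edge-isoperimetric inequality [5].

**Lemma A.2.** *Let $0<\delta\le\frac12$, and let $D$ be a $\delta$-mixed cube whose side $u$ is a power of two.*

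**(i)** *$D$ contains at least $\delta^2u^{d-1}$ cut edges.*

**(ii)** *For every power of two $s\in[2,u]$ and every $\zeta\ge1$, $D$ contains $\gtrsim_{\delta,\zeta}(u/s)^{d-1}$ cubes of side $s$ that are $2^{-d-1}\delta$-mixed and have mutual distances greater than $\zeta s$.*

*Proof.* **(i)** Join each point of $A\cap D$ to each point of $A^c\cap D$ by changing the coordinates one after another. This gives at least $\delta^2u^{2d}$ paths, each containing a cut edge. Every edge lies on at most $u^{d+1}$ of them.

**(ii)** Partition $D$ into $k^d$ blocks of side $s/2$, where $k=2u/s$. Call a block *$A$-rich* if at least a fraction $\delta/2$ of it lies in $A$, and define *$A^c$-rich* likewise. Every block has at least one of these properties, and each property holds for at least $\delta k^d/2$ blocks.

Join every $A$-rich block to every $A^c$-rich block by a coordinate path of blocks. The last $A$-rich block on such a path is equal or adjacent to an $A^c$-rich block. Each block lies on at most $dk^{d+1}$ paths, so at least $\delta^2k^{d-1}/(4d)$ distinct blocks arise in this way.

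Each of these blocks lies, together with its $A^c$-rich partner, in a cube of side $s$ inside $D$. That cube is $2^{-d-1}\delta$-mixed. Each such cube is within distance $\zeta s$ of $O_\zeta(1)$ others, so a greedy selection gives the assertion. ∎
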